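# BidAudit: Bid-Private Covering Auctions under Polylogarithmic Competition

Claude

*Autonomous unpublished manuscript*

Abstract—**A crowdsensing platform wants to hire cheap users without revealing who is cheap. We study how much competition among $n$ users this requires when their abilities are public and their bids are protected by joint differential privacy. The benchmark $\mathcal{OPT}_k$ is the cost of the cheapest fractional cover that gives no user more than a $1/k$ share. Assume that $\epsilon\le1$ and that the number $m$ of tasks, the bid range, $1/\epsilon$ and $1/\delta$ are polynomially bounded. For set cover and $k=O(\log^2n/\epsilon)$, we give a truthful polynomial-time auction that fails with inverse-polynomial probability and has expected social cost $O(\log n)\mathcal{OPT}_k$. One privacy budget covers the winners and payments of polynomially many auctions on the same bids. For $\delta\le1/n$ this order of $k$ is optimal in the worst case: at $k=o(\log^2n/\epsilon)$ the ratio becomes $m^{1-o(1)}$. We also prove a container theorem for submodular functions. It yields polylogarithmic competition and ratio, in exponential time, for every submodular cover requirement with polynomially bounded integer values. For general monotone requirements no such result holds.**

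## I. Introduction

Crowdsensing platforms buy measurements through reverse auctions. Each user names a price, and the platform hires a group that can complete its tasks. In a truthful auction the prices are true costs, so the outcome carries sensitive information. Because sensing tasks recur, a competitor can collect this information over many auctions.

Lin et al. [20] asked for an auction that is efficient, truthful and individually rational, keeps bids differentially private, and nearly minimizes social cost. Their framework, BidGuard, randomizes the greedy set cover algorithm. Its privacy analysis concerns the winners of a single auction.

Two obstacles stand in the way of this goal, and we prove both in Section V. First, a private and published winner list cannot find the cheap users, even for one task. We therefore use joint differential privacy, which protects a bid against everything that the other users see. Second, even a jointly private auction cannot approach the optimum when the cheap users have too few substitutes. The question is then how many substitutes are needed.

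We compare with $\mathcal{OPT}_k$, the cost of the cheapest fractional solution that uses each user to an extent of at most $1/k$. It is at most the average cost of any $k$ disjoint feasible groups. By the *standard regime* we mean that $\epsilon\le1$ and that $m$, the largest bid, the number of auctions, $1/\epsilon$, $1/\delta$ and the inverse failure probability are all $n^{O(1)}$. Abilities are public throughout. In this regime we obtain four results.

- **Set cover.** For $k=O(\log^2n/\epsilon)$, our framework BidAudit is polynomial-time, universally truthful, individually rational and jointly $(\epsilon,\delta)$-private over all auctions on the same bids. Each auction fails with probability at most $2\beta$. Its expected social cost is $O(\log(m/\beta))\mathcal{OPT}_k$, and its expected payment is $O(\log(m/\beta))\mathcal{OPT}_{2k}$.
- **A matching lower bound.** For every $\gamma>0$ there is $c>0$ such that, with $k\le c\log^2n/\epsilon$ and $\delta\le1/n$, every jointly private mechanism has worst-case ratio at least $m^{1-\gamma}$. This holds even without truthfulness or efficiency.
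- **Submodular cover.** For every monotone submodular requirement with integer values up to $m$, competition $O(\log^5n/\epsilon)$ gives ratio $O(\log^4n)$, with the same privacy and incentive properties. Here the running time is exponential.
- **Complements.** For a simple requirement outside this class, even $n^{1/3}$ disjoint optimal groups leave a polynomial ratio.

Section II discusses earlier work and Section III gives the model. Section IV develops and analyzes BidAudit. Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

McSherry and Talwar [21] introduced the exponential mechanism, and Huang and Kannan [13] made it exactly truthful. Gupta et al. [9] studied set cover with private elements. The crowdsensing auctions in [15, 16, 20] build on these tools to protect the sellers.

Joint differential privacy is due to Kearns et al. [18]. Hsu et al. [11, 12] achieved it for allocation problems by publishing private prices. For packing with $m$ resources and additive loss $\alpha n$, Huang and Zhu [14] showed that supply $\tilde\Theta(\sqrt m/(\alpha\epsilon))$ is necessary and sufficient. Their exactly truthful variant uses supply $\tilde O(\sqrt{mn}/(\alpha\epsilon))$. These algorithms also hide the bundles, and the lower bound relies on that. We hide only the bids, and the polynomial dependence on $m$ disappears.

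Our audit descends from private multiplicative weights [10]. Its closest relative is PREM, by Ghazi et al. [7], which releases a fixed query family with relative error and an additive error proportional to the logarithm of the family's size. Our tests change with the prices and may be exponentially many. Charging privacy only to the records involved in an update comes from [4, 17]; see also Nikolov and Tang [22]. Pricing for one random group from the bids of another comes from [8]. Lemma 4.4 is a posterior argument of the kind used in [24].

Quanrud [23] and Chandrasekaran et al. [3] extend cut counting to submodular functions. They count complements of closed sets, under strength or quotient-boundedness conditions. Theorem 1 assumes only feasibility in Wolsey's linear program [26], and finds a few subsets that represent all these complements. Its proof adapts the greedy fingerprints of Kleitman and Winston [19] and the heavy/light distinction of [6]. Our main lower bound uses the observing bidders of [11, 14] and a block construction in the spirit of [1].

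## III. Model and Problem Formulation

### A. System Model

The users are $\mathcal U=\{1,\dots,n\}$. User $i$ has a private cost $c_i\in\{1,\dots,b_{max}\}$ and submits one bid $b_i$ in the same range. The platform then runs $T\ge1$ auctions on these bids. A winner's utility is her payment minus $c_i$, a loser's is zero, and utilities add over auctions.

Each auction has a public *requirement*, fixed in advance. This is an upward-closed family of *feasible* subsets of $\mathcal U$. A *relaxation* is a finite nonempty set $\mathcal C\subset[0,1]^n$ such that
$$\mathcal P=\{x\ge0:\ a\cdot x\ge1\text{ for all }a\in\mathcal C\}$$
contains the indicator of every feasible set. We write $x(Z)=\sum_{i\in Z}x_i$.

*Set cover.* User $i$ can perform a public set $\Gamma_i$ of the $m$ tasks, and all tasks must be performed. For each task, $\mathcal C$ contains the indicator of the users who can perform it.

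*Submodular cover.* A public monotone submodular function $f:2^{\mathcal U}\to\{0,\dots,m\}$ has $f(\emptyset)=0$ and $f(\mathcal U)=m\ge1$. A set $S$ is feasible if $f(S)=m$. Put $\Delta(R)=m-f(R)$ and $f(i|R)=f(R\cup\{i\})-f(R)$. Following [26], $\mathcal C$ consists of the vectors $(f(i|R)/\Delta(R))_i$ for infeasible $R$.

### B. Threat Models

*Threats to Incentive:* A user may misreport her cost.

*Threats to Privacy:* The platform is trusted and tells each user her own outcome. All users other than $i$ may pool their bids, outcomes and payments from all auctions, together with anything published.

### C. Desired Properties

A mechanism is *universally truthful* if bidding $c_i$ maximizes user $i$'s utility for all other bids and every realization of the coins. It is *individually rational* if a truthful winner is always paid at least her cost. Running times count real arithmetic, exponentials and sampling at unit cost.

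Distributions $\mu,\mu'$ are *$(\epsilon,\delta)$-close* if $\mu(E)\le e^\epsilon\mu'(E)+\delta$ for every event $E$, and likewise with the roles exchanged.

*Definition 3.1:* (Joint Differential Privacy [18]). A mechanism is jointly $(\epsilon,\delta)$-private if, for any two bid profiles differing only in $b_i$, the joint laws of the published data and all other users' outcomes and payments are $(\epsilon,\delta)$-close.

*Lemma 3.1:* Let $\mu,\mu'$ be $(\epsilon,\delta)$-close on a finite set, and let $0<\theta<1$. Then $E=\{o:(1-\theta)\mu(o)>e^\epsilon\mu'(o)\}$ has probability at most $\delta/\theta$ under both.

*Proof:* We have $\mu'(E)\le\mu(E)\le(1-\theta)\mu(E)+\delta$. ■

### D. Design Objective

The social cost of an auction is the total cost of its winners. We compare it with
$$\mathcal{OPT}_k=\min\{c\cdot x:\ x\in\mathcal P,\ x_i\le1/k\text{ for all }i\}.$$
This value is at least $1$ and is nondecreasing in $k$. For set cover, $k\,\mathcal{OPT}_k$ is the fractional cost of covering every task $k$ times with distinct users.

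*Definition 3.2:* (Certificate). Fix $\beta\in(0,1/3]$. A relaxation has *width* $g\ge1$ if every $x\in\mathcal P$ has a family $\mathcal Z(x)$ of subsets of $\mathcal U$ such that:

1) every set that meets all members of $\mathcal Z(x)$ is feasible;

2) $x(Z)\ge1/2$ for all $Z\in\mathcal Z(x)$;

3) $\sum_{Z\in\mathcal Z(x)}e^{-gx(Z)}\le\beta$.

The family may depend on $x$ and may be exponentially large.

## IV. BidAudit: Jointly Private Auction Framework

### A. Design Rationale

BidAudit keeps a public synthetic market and computes its clearing prices. It privately tests whether those prices would also work on the real bids, and corrects the synthetic market if they would not. Prices that pass are offered to a random pool of users whose bids were never consulted.

There may be many corrections, but each user's total involvement in them is logarithmic. Each test is weighted by its term in the certificate, so the number of tests does not enter the error.

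### B. Design of BidAudit

Fix $\alpha\in(0,1/20]$, $\epsilon,\delta\in(0,1]$, and a width $g$ valid for all $T$ auctions. Set
$$N=nb_{max},\quad M=\Big\lceil\frac{10NT}{\alpha\beta\epsilon}\Big\rceil^2,\quad\Lambda=\ln\frac M\delta,\quad\epsilon_1=\min\{\epsilon,\alpha\}.$$
We require
$$k\ge\frac{1000\,\Lambda(\Lambda+g)}{\alpha^2\epsilon_1}.\tag{1}$$
The remaining parameters are
$$\epsilon_0=\frac{\alpha\epsilon_1}{20\Lambda},\quad\nu=e^{-7\Lambda},\quad\tau=\frac{16\Lambda}{\epsilon_0},\quad r=\frac k{1+6\alpha},\quad\rho=\frac g{(1-2\alpha)^2r}.$$
Substitution gives
$$2\tau+g/\epsilon_0\le\alpha r,\qquad\rho\le\alpha/4,\qquad1/\epsilon_0\le e^{2\Lambda}.\tag{2}$$

A *type* is one of the $N$ pairs $u=(i,v)$ of a user and a possible bid. It carries two positive numbers $A_u,B_u$, and its synthetic mass is $w_u=B_u/A_u$.

```
Algorithm 1: BidAudit
1  Draw independent σ_i ~ Bernoulli(ρ). The pool is {i : σ_i = 1}.
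2  Set d_(i,v) = 1 if σ_i = 0 and b_i = v, and 0 otherwise.
3  Set A_u = B_u = 1 for every type u.
4  foreach auction do
5      repeat
6          if Σ_u B_u > M, or M^4 audits have been run, then
               halt, hiring nobody from now on;
7          run the pricing phase and the audit phase;
8      until the audit passes;
9      run the offer phase;
```

*1) Pricing Phase*

Solve the following linear program over $\xi\in[0,1]^N$ and $z\ge0$:
$$\min\ \sum_{u=(i,v)}v\,w_u\xi_u+Mz\quad\text{s.t.}\quad\sum_{u=(i,v)}a_iw_u\xi_u+z\ge r\quad(a\in\mathcal C).$$
Let $y_a\ge0$ be optimal multipliers, and put $Y=\sum_ay_a$ and $P_i=\sum_ay_aa_i$. Solutions and certificates are chosen by fixed rules. Complementary slackness gives
$$\xi_{(i,v)}=\begin{cases}1,&v<P_i,\\0,&v>P_i,\end{cases}\qquad\sum_{u=(i,v)}P_iw_u\xi_u=Y(r-z),\qquad z>0\Rightarrow Y=M.\tag{3}$$
We have $Y>0$, since $Y=0$ would force $\xi=0$ and hence $z>0$.

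*2) Audit Phase*

A *test* consists of a vector $q\in[0,1]^N$, a sign and a weight $\pi$. There are two kinds.

- The *excess test* has $q^0_{(i,v)}=\xi_{(i,v)}P_i/Y$, sign $+$ and weight $1/2$.
- If $z=0$, then $\hat x_i=\frac1r\sum_vw_{(i,v)}\xi_{(i,v)}$ defines a point of $\mathcal P$. Each $Z\in\mathcal Z(\hat x)$ then gives a *shortage test* with $q^Z_{(i,v)}=\xi_{(i,v)}\mathbf 1[i\in Z]$, sign $-$ and weight $e^{-g\hat x(Z)}$.

The weights sum to at most $1$. Define the error vectors $\eta^+=(1-\alpha)d-w$ and $\eta^-=(1-\alpha)w-d$. For a test and a threshold $\lambda>0$, put
$$\phi_u=q_u\mathbf 1[A_u\le\lambda],\qquad D(\lambda)=\phi\cdot\eta^\pm,$$
using the sign of the test. We call $\phi_u$ the *charge* to $u$.

The audit draws one outcome with probability proportional to its mass. The outcome "pass" has mass $1$. A test with threshold $\lambda\in[1/M,2M]$ has mass density
$$\nu\,\pi\,\lambda^{-2}e^{\epsilon_0D(\lambda)}.\tag{4}$$
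If a $+$ test is drawn, every type is updated by
$$A_u\leftarrow A_u\big(1-(1-\alpha)\alpha\phi_u/2\big),\qquad B_u\leftarrow B_u\big(1+\alpha\phi_u/2\big).$$
For a $-$ test the two factors are exchanged.

The public *transcript* $O$ records, for each audit, either "pass" or the test and $\phi$. It takes finitely many values and determines all synthetic masses, prices and tests.

*3) Offer Phase*

By (3), $\xi_{(i,v)}$ is nonincreasing in $v$. For each pool user $i$, independently draw an offer $p_i\in\{0,\dots,b_{max}\}$ with $\Pr[p_i\ge v]=\xi_{(i,v)}$ for $v\ge1$. She wins and is paid $p_i$ if $b_i\le p_i$. By (3), $p_i\le P_i$.

### C. Design of Certificates

**Set cover.** For each task, take the set of users who can perform it. This family is a certificate of width $g=\ln(m/\beta)$.

**Submodular cover.** There is now no short list of tasks. The following container theorem supplies a substitute.

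*Theorem 1:* The relaxation of every submodular cover requirement has width
$$g=6t^2(t+1)\ln(n+1)+2\ln\frac{2(n+1)}\beta,\qquad t=\lceil2\ln(8m)\rceil.$$

*Proof:* Fix $x\in\mathcal P$. Let $W$ contain each $i$ independently with probability $1-e^{-tx_i}$. As in [2], view $W$ as the state at time $t$ of a process $W_s$ in which $i$ arrives at rate $x_i$. Since $x\in\mathcal P$,
$$\frac d{ds}\mathbb E\Delta(W_s)=-\mathbb E\sum_ix_if(i|W_s)\le-\mathbb E\Delta(W_s).$$
Hence $W$ is infeasible with probability at most $me^{-t}$.

Put $h_j=3t^{J-j+1}$ for $0\le j\le J$, where $J\ge1$ is chosen so that $h_0\ge n$. For $j<J$, put
$$s_j=\frac{h_{j+1}}{6t}=\frac{t^{J-j-1}}2,\qquad H_j(R)=\Big\{i:\ f(i|R)\ge\frac{\Delta(R)}{2h_j}\Big\}.$$
Let $\mathcal Z_j(W)$ consist of the sets $H_j(R)$ with $|R\triangle W|\le(t+1)h_j$ and $x(H_j(R))\ge s_j$.

We claim that each fixed infeasible $F$ is disjoint from a member of $\bigcup_j\mathcal Z_j(W)$ with probability at least $1/2$. Start from $Z_0=\mathcal U$ and run the following stages $j=0,\dots,J-1$.

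- Set $R=W\setminus Z_j$. While $R$ is infeasible and $F\cap H_j(R)\ne\emptyset$, add the smallest member of that intersection to $R$. Call the result $R_j$.
- If $x(H_j(R_j))\ge s_j$, stop. Otherwise set $Z_{j+1}=Z_j\cap H_j(R_j)$.

The sets $Z_j$ decrease, and stage $j$ examines $W$ only outside $Z_j$. So when $Z_{j+1}$ is defined, $W\cap Z_{j+1}$ still has its original product law. Consider two bad events.

The first is that some defined $Z_j$ has $|W\cap Z_j|>h_j$. This is impossible for $j=0$. For $j\ge1$ the conditional mean is at most $ts_{j-1}=h_j/6$. Chernoff's bound gives total probability at most $\sum_j2^{-h_j}<1/8$.

The second is that $Z_J$ is defined and $W\setminus Z_J$ is infeasible. Here $x(Z_J)<1/2$. So, conditionally on this event, $W$ misses $Z_J$ and is infeasible with probability at least $e^{-t/2}$. The event therefore has probability at most $me^{-t/2}\le1/8$.

Suppose neither occurs. We prove by induction that, for every defined $Z_j$,
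$$(W\setminus Z_j)\cup X\text{ is infeasible whenever }X\subseteq F\text{ and }|X|\le th_j.\tag{5}$$
For $j=0$ this holds because $F$ is infeasible. Assume (5) for some $j<J$. Each addition in stage $j$ multiplies $\Delta$ by at most $1-1/(2h_j)$. After $th_j$ additions we would have $\Delta\le me^{-t/2}<1$, contrary to (5). Thus there are fewer additions, $R_j$ is infeasible, and
$$F\cap H_j(R_j)=\emptyset,\qquad|R_j\triangle W|\le(t+1)h_j.\tag{6}$$

Suppose the process continues, and let $X\subseteq F$ have size at most $th_{j+1}=h_j$. Then
$$(W\setminus Z_{j+1})\cup X\subseteq R_j\cup\big((W\cap Z_j)\setminus H_j(R_j)\big)\cup X.$$
The right side adds to $R_j$ at most $2h_j$ users, each of marginal value below $\Delta(R_j)/(2h_j)$. By submodularity it is infeasible, which completes the induction.

Statement (5) for $j=J$ would give the second bad event. So the process stops at some stage, and (6) proves the claim.

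Now take $n+1$ independent copies of $W$. There are at most $2^n$ sets $F$, so some realization serves all of them. Let $\mathcal Z(x)$ be the union of its families. Conditions 1 and 2 of Definition 3.2 hold. With $g_0=6t^2(t+1)\ln(n+1)$, we have $|\mathcal Z_j(W)|\le(n+1)^{(t+1)h_j}=e^{g_0s_j}$. The numbers $2s_j$ are distinct positive integers, so
$$\sum_{Z\in\mathcal Z(x)}e^{-gx(Z)}\le(n+1)\sum_j\Big(\frac\beta{2(n+1)}\Big)^{2s_j}\le\beta.\qquad■$$

### D. Analysis of BidAudit

*Theorem 2:* Suppose all $T$ relaxations have width $g$ and $k$ satisfies (1). Then BidAudit is universally truthful, individually rational and jointly $(\epsilon,\delta)$-private. Under truthful bidding, in each auction with $\mathcal{OPT}_k<\infty$:

1) the winners are feasible with probability at least $1-2\beta$;

2) the expected social cost is at most $(1+20\alpha)\,g\,\mathcal{OPT}_k$;

3) the expected total payment is at most $2(1+20\alpha)\,g\,\mathcal{OPT}_{2k}$.

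For set cover, the running time is polynomial in $m$ and $M$.

The proof uses four lemmas.

*Lemma 4.1:* At every audit, $A_u\ge1/M$ and $w_u\le M^2$. The charges to any one type sum to at most $15\ln M/\alpha^2$.

*Proof:* An update multiplies $A_uB_u$ by a factor between $1+\alpha^2\phi_u/4\ge e^{\alpha^2\phi_u/5}$ and $3/2$. Thus $A_uB_u\ge1$. Line 6 ensures $B_u\le M$, which gives the first two bounds. A positive charge requires $A_u\le2M$, so after it $A_uB_u\le3M^2\le M^3$. Taking logarithms finishes the proof. ■

*Lemma 4.2:* If $d$ and $d'$ arise from changing one user's bid or pool membership, the two transcript laws are $(\epsilon_1,e^{-\Lambda})$-close.

*Proof:* Fix a history. Replacing $d$ by $d'$ multiplies the mass of each next outcome by $e^\theta$. Here $\theta=0$ for "pass", and otherwise $|\theta|\le\epsilon_0|\phi\cdot(d'-d)|\le\epsilon_0$. The vector $d'-d$ has at most one entry $+1$, at most one entry $-1$, and zeros elsewhere. By Lemma 4.1, along every transcript,
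$$\sum\theta^2\le30\epsilon_0^2\Lambda/\alpha^2.$$

Take expectations over the next outcome under $d$. The log-likelihood ratio of this step is $X=-\theta+\ln\mathbb Ee^\theta$. Let $\omega=2\Lambda/\epsilon_1\ge1$, so that $|\omega\theta|\le\alpha/10$. For $|s|\le1/4$ we have $e^s\le1+s+s^2$ and $e^{-s-3s^2}\le1-s-s^2$. Therefore
$$\mathbb Ee^{\omega X-3\omega^2\theta^2}\le e^{\omega\mathbb E\theta+\omega\mathbb E\theta^2}\big(1-\omega\mathbb E\theta-\omega^2\mathbb E\theta^2\big)\le1.$$
Iterating over the audits and using $3\omega^2\sum\theta^2\le0.9\Lambda$ gives $\mathbb Ee^{\omega\sum X}\le e^{0.9\Lambda}$. By Markov's inequality, $\Pr[\sum X>\epsilon_1]\le e^{-\Lambda}$. The same holds with $d$ and $d'$ exchanged. ■

*Lemma 4.3:* With probability at least $1-(2N+2)/M$, Line 6 never halts the mechanism, and at every passed audit every test satisfies
$$q\cdot\eta^\pm\le\tau+\ln(1/\pi)/\epsilon_0.\tag{7}$$

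*Proof:* Fix $d$. The potential $\Psi=\sum_u(d_uA_u+B_u)$ is initially at most $2N$. An update with threshold $\lambda$ decreases it by exactly $\alpha G(\lambda)/2$, where
$$G(\lambda)=\sum_uA_u\phi_u\eta^\pm_u=\int_0^\lambda\big(D(\lambda)-D(s)\big)\,ds.$$
This may be negative. We show that the density (4) makes it almost nonnegative on average.

Fix a test and put $F(s)=e^{\epsilon_0D(s)}$. Convexity gives $\epsilon_0F(\lambda)(D(\lambda)-D(s))\ge F(\lambda)-F(s)$. By Lemma 4.1, $F(s)=1$ for $s<1/M$. Exchanging the order of integration, as in Hardy's inequality, yields
$$\epsilon_0\int_{1/M}^{2M}\frac{F(\lambda)G(\lambda)}{\lambda^2}\,d\lambda\ \ge\ \int_{1/M}^{2M}\frac{F(\lambda)}\lambda\,d\lambda-\int_0^{2M}F(s)\min\{M,1/s\}\,ds\ =\ -1.$$
The test weights sum to at most $1$, and the total mass of all outcomes is at least $1$. So one audit raises $\Psi$ by at most $\nu/\epsilon_0\le M^{-4}$ in conditional expectation. After $j$ audits, $\Psi+1-j/M^4$ is thus a nonnegative supermartingale. By the maximal inequality, $\Psi$ ever exceeds $M$ with probability at most $(2N+1)/M$.

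Next suppose that $\Psi\le M$ and some test violates (7). Types with $A_u>M$ have $d_u=0$, and their synthetic masses sum to at most $\sum_uB_u/M\le1$. Hence $D(\lambda)\ge q\cdot\eta^\pm-1$ on $[M,2M]$. The test has mass at least $\nu e^{16\Lambda-1}/(2M)\ge1/\nu$, so the audit passes with probability at most $\nu$.

Call an update *small* if $\sum_u\phi_u\le M^{-2}$. By Lemma 4.1 it has $D(\lambda)\le1$, so an audit produces one with probability at most $3\nu M$. Over $M^4$ audits, small updates and the wrong passes just considered have total probability at most $4\nu M^5\le1/M$.

Outside these events, $\sum_uB_u\le M$ throughout. By Lemma 4.1 there are at most $15M^2N\ln M/\alpha^2\le M^4/2$ updates, and there are at most $T<M^4/2$ passes. So the mechanism never halts. ■

*Lemma 4.4:* Fix the bids and let $\rho_i=\Pr[\sigma_i=1\mid O,\sigma_1,\dots,\sigma_{i-1}]$. Let $\mathcal G$ be the event that $(1-2\alpha)\rho\le\rho_i\le\rho/(1-2\alpha)$ for all $i$. Then $\Pr[\mathcal G]\ge1-2n/(\alpha M)$. Moreover, for any numbers $s_i\ge-1$ determined by $O$,
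$$\mathbb E\Big[\prod_i(1+\sigma_is_i)e^{-\rho_is_i}\ \Big|\ O\Big]\le1.\tag{8}$$

*Proof:* Let $\mu_0,\mu_1$ be the laws of $(O,\sigma_1,\dots,\sigma_{i-1})$ given $\sigma_i=0$ and $\sigma_i=1$. By Lemma 4.2 they are $(\alpha,1/M)$-close. Apply Lemma 3.1 in both directions with $\theta=\alpha$. Except with probability $2/(\alpha M)$, the ratio $\mu_1/\mu_0$ lies between $1-2\alpha$ and its reciprocal. Bayes' rule and a union bound give the first statement. For (8), reveal the $\sigma_i$ in order and use $1+\rho_is_i\le e^{\rho_is_i}$. ■

*Proof of Theorem 2:*

*Incentives.* Fix the coins. A user outside the pool never wins. A pool user's bid affects no offer, and bidding $c_i$ accepts exactly the offers of at least $c_i$.

*Privacy.* Fix the pool. The transcript is private by Lemma 4.2. All offers are drawn from it with fresh coins, and each user's outcomes depend only on her offers and her own bid. This is the billboard argument of [11].

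*Efficiency.* There are at most $M^4$ iterations. For set cover, the program in the variables $w_u\xi_u$ has a $0/\pm1$ constraint matrix, so it is solvable in strongly polynomial time [25]. Each audit has $O(mN)$ distinct outcomes with explicit masses.

*A good event.* Fix an auction with $\mathcal{OPT}_k<\infty$, and take $\xi,z,P,Y$ from its passed audit. Put
$$\bar\xi_i=\xi_{(i,c_i)},\qquad\bar q_i=\bar\xi_iP_i/Y,\qquad Q=\sum_i\bar q_i.$$
If the mechanism has halted, set these to zero. For the fixed costs, they are determined by $O$.

Apply (8) with $s_i=e^{\bar q_i}-1\le2\bar q_i$. By Markov's inequality, the probability that $\mathcal G$ holds while
$$\sum_i\sigma_i\bar q_i\le4\rho Q+\ln M\tag{9}$$
fails is at most $1/M$. Let $\mathcal E$ be the event that $\mathcal G$, (9) and the conclusion of Lemma 4.3 all hold. Then $\Pr[\neg\mathcal E]\le3N/(\alpha M)\le\alpha\beta/N$.

On $\mathcal E$, the excess test together with (2) and (3) gives $(1-\alpha)\,q^0\cdot d\le(1+\alpha)r$. Since $Q=q^0\cdot d+\sum_i\sigma_i\bar q_i$, we obtain $Q\le\frac{1+\alpha}{1-\alpha}r+\alpha Q+\alpha r$. Hence
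$$Q\le(1+5\alpha)r\le k-1.$$

*Cost and payment.* By (3), $\bar\xi$ minimizes $(c-P)\cdot x$ over $[0,1]^n$. Compare it with $k'x^*$, where $x^*$ attains $\mathcal{OPT}_{k'}$. Since $P\cdot x^*\ge Y$ and $P\cdot\bar\xi=YQ$,
$$c\cdot\bar\xi+Y(k'-Q)\le k'\,\mathcal{OPT}_{k'}.$$
On $\mathcal E$, the choice $k'=k$ gives $c\cdot\bar\xi\le k\,\mathcal{OPT}_k$ and $Y\le k\,\mathcal{OPT}_k\le N<M$. In particular $z=0$. If $\mathcal{OPT}_{2k}$ is finite, the choice $k'=2k$ gives $P\cdot\bar\xi\le Y(2k-Q)\le2k\,\mathcal{OPT}_{2k}$.

The expected social cost is
$$\mathbb E\sum_i\sigma_ic_i\bar\xi_i=\mathbb E\sum_i\rho_ic_i\bar\xi_i\le\frac{\rho k}{1-2\alpha}\mathcal{OPT}_k+N\Pr[\neg\mathcal E].$$
The coefficient of $\mathcal{OPT}_k$ is $g(1+6\alpha)/(1-2\alpha)^3\le(1+18\alpha)g$, and the last term is at most $\alpha$. This proves part 2. Replacing $c_i$ by $\min\{P_i,b_{max}\}$ in this calculation proves part 3.

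*Feasibility.* On $\mathcal E$ we have $z=0$, so the shortage tests are present. By (7), (2) and $\hat x(Z)\ge1/2$, every $Z\in\mathcal Z(\hat x)$ satisfies
$$\bar\xi(Z)\ge q^Z\cdot d\ge(1-\alpha)r\hat x(Z)-\tau-g\hat x(Z)/\epsilon_0\ge(1-2\alpha)r\hat x(Z).$$
Fix any transcript with $z=0$ and $\bar\xi(Z)\ge(1-2\alpha)r\hat x(Z)$ for all such $Z$. Given the pool as well, the winners miss $Z$ with probability $\prod_{i\in Z}(1-\sigma_i\bar\xi_i)$. By (8) with $s_i=-\bar\xi_i\mathbf 1[i\in Z]$,
$$\Pr[\mathcal G\text{ and the winners miss }Z\mid O]\le e^{-(1-2\alpha)\rho\bar\xi(Z)}\le e^{-g\hat x(Z)}.$$
Summing over the certificate and adding $\Pr[\neg\mathcal E]$ proves part 1. ■

*Remarks:* In the standard regime with constant $\alpha$, we have $\Lambda=O(\log n)$. Condition (1) is then met by $k=O(\log^2n/\epsilon)$ for set cover. By Theorem 1, it is met by $k=O(\log^5n/\epsilon)$ for submodular cover, where certificates can be found by exhaustive search.

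For set cover with large $m$ and $\beta=m^{-\alpha}$, the ratio is $(1+O(\alpha))\ln m$. Replicating every user $k$ times makes $\mathcal{OPT}_k$ at most the ordinary optimum, which is NP-hard to approximate within $(1-\gamma)\ln m$ for any fixed $\gamma>0$ [5]. So the leading constant is optimal for efficient mechanisms even without privacy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The proof of Lemma 4.2 uses only that $d$ and $d'$ differ in the same user's entries after every history. Privacy therefore persists if the other users adaptively revise their bids between auctions, as in the attack of [20]. The other guarantees are claimed only for fixed bids.

## V. Performance Limits

The results of this section assume neither truthfulness nor efficiency. Mechanisms are given the true costs.

### A. Necessity of Competition

*Theorem 3:* For every $\gamma\in(0,1/2)$ there is $c>0$ with the following property. Let $\ell$ be large, $m=\ell2^\ell$ and $\epsilon\in[1/m,1]$. There are a set cover instance with $m$ tasks, $m\le n\le m^3$ users and $b_{max}=m$, an integer $k\ge c\ln^2n/\epsilon$, and a distribution of costs such that:

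1) always $\mathcal{OPT}_k\le m^\gamma$, and some feasible set costs at most $2\ell$;

2) every jointly $(\epsilon,1/n)$-private mechanism returns a feasible set of cost at most $m^{1-\gamma}$ with probability $o(1)$ as $\ell\to\infty$.

*Proof:* Choose $\zeta\in(0,1/2)$ with binary entropy at most $\gamma/2$. Put $s=\lfloor\gamma\ell/(8\epsilon)\rfloor$ and $k=\lfloor\zeta s\ell\rfloor$.

The tasks are the pairs $(j,z)\in[\ell]\times\{0,1\}^\ell$. Each task has $k$ *narrow* users of cost $1$ who can perform only that task. For each label $(i,v)\in[\ell]\times\{0,1\}^\ell$ there are $s$ *wide* users with task set $\{(j,z):z_i\ne v_j\}$. Thus $n=(s+k)m$, and the stated bounds on $n$ and $k$ hold.

Draw a uniform binary $\ell\times\ell$ matrix $V$, with rows $V_i$ and columns $V^j$. Wide users labeled $(i,V_i)$ cost $1$, and all other wide users cost $m$. The number of cheap wide users who can perform $(j,z)$ is $s$ times the Hamming distance from $z$ to $V^j$.

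One cheap wide user per row, together with one narrow user for each task $(j,V^j)$, is a cover of cost $2\ell$. For the benchmark, give weight $1/k$ to all cheap wide users and to the narrow users of tasks at distance below $\zeta\ell$. This shows
$$\mathcal{OPT}_k\le s\ell/k+\ell2^{\gamma\ell/2}\le m^\gamma.$$

Let $L$ be the set of tasks for which the mechanism hires a narrow user. Joint privacy makes $L$ private in every wide user's bid. Changing one row changes at most $2s$ bids. By group privacy, the resulting laws of $L$ are $(\epsilon',\delta')$-close, where
$$e^{\epsilon'}=e^{2s\epsilon}\le m^{\gamma/2},\qquad\delta'=2se^{\epsilon'}/n\le2m^{\gamma/2-1}.$$

By averaging, the law of $(L,V_1,\dots,V_{i-1})$ given $V_i=v$ is $(\epsilon',\delta')$-close to its unconditional law. Apply Lemma 3.1 with $\theta=1/2$. Except with probability $2\delta'$, the true row $V_i$ has posterior probability at most $2^{1-\ell}m^{\gamma/2}$ given $L$ and the earlier rows. By the chain rule, except with probability $2\ell\delta'$, the true matrix has posterior probability at most $(2^{1-\ell}m^{\gamma/2})^\ell$ given $L$.

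A feasible set of cost at most $m^{1-\gamma}$ contains no expensive user. So $L$ contains every $(j,V^j)$, and $|L|\le m^{1-\gamma}$. By the AM–GM inequality, a list of this size contains all columns of at most $(|L|/\ell)^\ell\le(2^\ell m^{-\gamma})^\ell$ matrices. The success probability is therefore at most
$$2\ell\delta'+(2m^{-\gamma/2})^\ell=o(1).\qquad■$$

The ratio is thus at least $m^{1-2\gamma}$, and $\gamma$ is arbitrary. The bound also holds for every smaller $k$ and $\delta$.

### B. Published Winners and Complements

*Theorem 4:* Let $n$ be even, $1\le k<n/2$, $b_{max}=k+1$ and $\epsilon\le1$. In each case below there is a distribution of costs on which the mechanism returns a feasible set of cost at most $k$ with probability at most
$$\frac{e^2k^2}{n/2-k}+4k\delta.$$

1) There is one task, everyone can perform it, $\mathcal{OPT}_k=1$, and the whole winner set is $(\epsilon,\delta)$-differentially private.

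2) A set is feasible exactly when it contains a pair $\{i,i+n/2\}$, there are $k$ disjoint feasible sets of cost $2$, and the mechanism is jointly $(\epsilon,\delta)$-private.

*Proof:* Let $K$ be a uniform $k$-subset of $[n/2]$. Its members cost $1$, and the rest of $[n/2]$ cost $k+1$. The other $n/2$ users cost $k+1$ in case 1 and cost $1$ in case 2.

For winner set $S$, let $L=S\cap[n/2]$ in case 1 and $L=\{i\le n/2:i+n/2\in S\}$ in case 2. Replace $L$ by $\emptyset$ if $|L|>k$. In both cases $L$ is private in the bids of $[n/2]$, and success implies $L\cap K\ne\emptyset$.

Choose $i$ uniformly from $K$, and obtain $K'$ by exchanging $i$ for a uniform member of $[n/2]\setminus K$. Given $K'$, the user $i$ is uniform outside it. Two bids have changed, so
$$\Pr[i\in L(K)]\le e^2\Pr[i\in L(K')]+4\delta\le\frac{e^2k}{n/2-k}+4\delta.$$
Multiplying by $k$ bounds $\mathbb E|L\cap K|$. ■

*Remarks:* For $k=\lfloor n^{1/3}\rfloor$ and $\delta\le1/n$ the probability tends to zero. Case 1 is a procurement version of a known obstacle to private allocation [11]. With $k=2$, $\delta=0.01$ and large $n$, it shows that the privacy and cost claims of [20, Theorem 6] cannot both hold as stated. That theorem would give cost at most $2$ with probability at least $1-1/e$.

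## VI. Conclusion

In the standard regime with $\delta\le1/n$, jointly private set cover auctions with public task sets need competition $\Theta(\log^2n/\epsilon)$ in the worst case. Above this order, a truthful and efficient auction achieves a logarithmic ratio. Below it, the ratio is nearly linear in the number of tasks. Polylogarithmic competition also suffices for submodular cover with polynomially bounded integer values, but not for complements.

The constants in (1) are large and have not been optimized. For submodular cover, the exact exponent of the threshold and the existence of a polynomial-time mechanism remain open.
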